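# Approximation and learning of anisotropic functions on convex domains: the curse of dimensionality returns on a tilted cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Fan proved that ReLU networks of width $W$ and depth $L$ approximate the anisotropic Besov space $\mathcal B^{\mathbf s}_q([0,1]^d)$ at the rate $(WL)^{-2\tilde s}$, where $\tilde s=(\sum_j 1/s_j)^{-1}$ need not decrease with $d$. We ask whether the cube can be replaced by another convex body, as it can for isotropic spaces. When error and smoothness are measured in the same $L^p$ norm, we show that the exponent $\tilde s$ is valid for all convex bodies and all $\mathbf s$ if and only if $d\le 3$. In high dimension the benefit of anisotropy can disappear. There are arbitrarily small rotations of the cube on which the optimal exponent is $(1+O(d^{-1/6}))\,s_d/d$ for all $s_1\ge\dots\ge s_d\ge1$, however large $s_1,\dots,s_{d-1}$ are. This is asymptotically the worst possible, because the exponent is at least $s_d/d$ on every convex body. We also derive minimax lower bounds for regression.

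## 1 Introduction

A common explanation for the performance of deep learning on high-dimensional data is that the target function is rough in only a few directions. Anisotropic smoothness makes this precise by assigning a separate order $s_j$ to each coordinate.

For isotropic smoothness $s$, the approximation power of deep ReLU networks is well understood. Following Yarotsky [2018] and Lu et al. [2021], the works of Siegel [2023] and Yang [2025] established the rate $(WL)^{-2s/d}$ for Sobolev and Besov balls on $[0,1]^d$. Nagler [2026] recently obtained $(W^2L^2\log W)^{-s/d}$ for Hölder balls. The cube plays no special role here, since these functions extend from any Lipschitz domain [DeVore and Sharpley, 1993].

For anisotropic smoothness $\mathbf s=(s_1,\dots,s_d)$, Suzuki and Nitanda [2021] showed that the rate of sparse networks is governed by $\tilde s$ in place of $s/d$. Yang and Fan [2026], cited below as [YF], proved the rate $(WL)^{-2\tilde s}$ and its optimality up to logarithms. For example, $\mathbf s=(d-1,\dots,d-1,1)$ gives the rate $(WL)^{-1}$ in every dimension. They define the spaces on general bounded domains and prove their theorems on the axis-parallel cube.

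In this paper we study how far the domain can be generalized. Assume $s_1\ge\dots\ge s_d$. Our results are as follows.

1. Up to logarithms, the rate of [YF] holds on every convex body if $d\le3$, and on almost every rotated cube in any dimension (Theorem 3.1). For each $d\ge4$ it fails on some rotated cubes (Theorem 3.3).
2. On certain arbitrarily small rotations of the cube, the exponent is at most $s_d/(d-O(d^{5/6}))$ whenever $s_{d-1}\ge1$ (Theorem 3.2). In the example above, $(WL)^{-1}$ becomes $(WL)^{-(2+o(1))/d}$, essentially the rate for Lipschitz functions. No convex body has exponent below $s_d/d$ (Theorem 3.1).
3. The curse of dimensionality also returns in regression, for every estimator, even with uniform design and bounded regression functions (Theorem 4.1).

It is classical that anisotropic embedding and extension theorems need geometric assumptions such as the horn condition [Besov, Il'in and Nikol'skii, 1978]. Dai and Prymak [2020] showed that Whitney's inequality with finitely many directions can fail at the tip of a convex cone. These are the closest earlier results known to us. A failure of extension need not change the approximation exponent, and we know of no earlier example in which the exponent changes on a convex domain. A different dependence on the boundary, for shallow networks with constrained coefficients, is studied by Yang and Shi [2026].

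Our examples come from a cube that rests on a low-dimensional face relative to its facets, so that its lowest horizontal slices are thin and oblique. On such slices pure derivatives give little control. For instance, put $z=(x_1+x_2)/2$ and $w=(x_1-x_2)/2$. The function $\psi(z)-\frac12w^2\psi''(z)$ is arbitrary on the diagonal, yet both of its pure second derivatives vanish there. The main step of the paper is to obtain such vanishing, to high order and for all pure derivatives of order two up to any given order, along a subspace of almost full dimension.

Section 2 defines the spaces. Sections 3 and 4 state the approximation and learning results, which are proved in Sections 5 and 6.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the dimension, the domain and the parameters of the class, but not on $W$, $L$ or the sample size. Constants in statements about $d\to\infty$ are absolute. Boxes are axis-parallel, and for a box $R$ we write $aR$ for its concentric dilation.

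## 2 Anisotropic Besov spaces on convex bodies

Let $\Omega\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $\Delta_u^{k,j}$ be the $k$-th forward difference with step $ue_j$. For convex $K\subseteq\Omega$, let $\|\Delta_u^{k,j}f\|_{q,K}$ be the $L^q$ norm of $\Delta_u^{k,j}f$ over those $x$ for which $x$ and $x+kue_j$ lie in $K$. For $1\le q\le\infty$, $s_1\ge\dots\ge s_d>0$ and $k_j=\lfloor s_j\rfloor+1$, put
$$
\|f\|_{\mathcal B^{\mathbf s}_q(\Omega)}=\|f\|_{L^q(\Omega)}+\sum_{j=1}^d\sup_{u>0}u^{-s_j}\|\Delta_u^{k_j,j}f\|_{q,\Omega}.
$$
Functions are taken to be continuous when $q=\infty$. This is the norm of [YF, Section 2].

**Remark 2.1.** The norm involves only values of $f$ on $\Omega$. If one assumes that $f$ extends with the same smoothness to a surrounding box, then the results of [YF] apply directly. Note also that rotating the cube is equivalent to keeping the cube and rotating the axes along which smoothness is measured.

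## 3 Approximation by deep neural networks

Let $\mathcal{NN}(W,L)$ be the set of functions computed by ReLU networks with $L$ hidden layers of width at most $W$ and arbitrary real weights. We study
$$
E_{p,q}(W,L)=\sup_{\|f\|_{\mathcal B^{\mathbf s}_q(\Omega)}\le1}\ \inf_{g\in\mathcal{NN}(W,L)}\|f-g\|_{L^p(\Omega)}.
$$
The *optimal exponent* $\alpha_{p,q}(\mathbf s,\Omega)$ is the supremum of all $\alpha$ such that $E_{p,q}(W,L)\lesssim(WL)^{-2\alpha}$ for all sufficiently large $W$ and $L$. We always have $\alpha_{p,q}\le\tilde s$, because the bump functions used for [YF, Theorem 3.2] can be placed in a small cube inside $\Omega$.

### 3.1 Upper bounds

**Theorem 3.1.** *Let $1\le p\le q\le\infty$. For sufficiently large $W,L$,*
$$
E_{p,q}(W,L)\lesssim(WL)^{-2\alpha}(\log WL)^C
$$
*in each of the following cases:*

1. *$\Omega$ is any convex body, and $\alpha=s_d/d$.*
2. *$\Omega$ is any convex body, at most two of the $s_j$ exceed $s_d$, and $\alpha=\tilde s$.*
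3. *$\Omega=O[0,1]^d$ for a rotation $O$ with no zero minor, and $\alpha=\tilde s$.*

Case 2 covers every $\mathbf s$ when $d\le3$. Case 3 covers almost every rotation, since each minor is a nonzero analytic function on $SO(d)$.

### 3.2 Lower bounds

Our main result shows that case 1, which ignores all smoothness above $s_d$, is asymptotically sharp.

**Theorem 3.2.** *There are numbers $D_d$, $d\ge6$, with*
$$
D_d\ge\tfrac12\lfloor(d-1)/5\rfloor,\qquad D_d=d-O(d^{5/6}),
$$
*and rotations $O\in SO(d)$ arbitrarily close to the identity, such that the following holds on $\Omega=O[0,1]^d$. For every $\mathbf s$ with $s_{d-1}\ge1$, every $1\le p\le\infty$ and all $WL\ge2$,*
$$
E_{p,p}(W,L)\gtrsim\big(W^2L^2\log(WL)\big)^{-s_d/D_d}.
$$
*If $s_d\ge1$ and $l^*$ is fixed, the bound remains true for the subclass of $C^\infty$ functions with $\|\partial_j^lf\|_{L^p(\Omega)}\le1$ for all $j<d$ and $l\le l^*$.*

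The last assertion shows that adding intermediate pure derivatives to the norm does not restore the rate. The lower bound also holds for $E_{p,q}$ with $q<p$, since $\mathcal B_p^{\mathbf s}\hookrightarrow\mathcal B_q^{\mathbf s}$. The next theorem treats low dimensions and the range $p<q$.

**Theorem 3.3.** *Let $\mathbf s=(S,\dots,S,s)$ with $S\ge s$, and let $k=\lfloor S\rfloor+1$. Fix an integer $1\le c\le d-2$, and let $M\ge k$ be the least integer with*
$$
\binom{M+c}{c}\le(d-1)\binom{M-k+c}{c}.
$$
*There are rotations $O$ arbitrarily close to the identity such that, on $\Omega=O[0,1]^d$, for $1\le p\le q\le\infty$ and $WL\ge2$,*
$$
E_{p,q}(W,L)\gtrsim\big(W^2L^2\log(WL)\big)^{-\sigma},\qquad
\sigma=\frac{s+(c+1)(1/p-1/q)}{(d-1-c)\big(1-(S-s)/M\big)}.\tag{3.1}
$$
*If $d$ is large and $S\ge2\log d$, then $c=\lceil4\log d\rceil$ gives $\sigma=O((s+\log d)/d)$.*

Take $p=q$, $S=1/4$, $s=1/40$ and $c=1$. Then $M=1$, and for every $d\ge4$,
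$$
\sigma=\frac1{31(d-2)}<\frac1{4d+36}=\tilde s.
$$
Together, the three theorems give the following.

**Corollary 3.4.** *Let $1\le p\le\infty$.*

1. *The equality $\alpha_{p,p}(\mathbf s,\Omega)=\tilde s$ holds for all $\mathbf s$ and all convex bodies $\Omega\subset\mathbb R^d$ if and only if $d\le3$.*
2. *Uniformly over $\mathbf s$ with $s_{d-1}\ge1$, the infimum over convex bodies satisfies*
$$
\frac{s_d}{d}\le\inf_\Omega\alpha_{p,p}(\mathbf s,\Omega)\le\big(1+O(d^{-1/6})\big)\frac{s_d}{d}.
$$

Table 3.1 compares these results with earlier work. We do not determine the exact worst exponent for fixed $d\ge4$, and we prove no upper bounds for $q<p$.

| | domain | smoothness | exponent |
|---|---|---|---|
| Siegel [2023], Yang [2025] | $[0,1]^d$ | isotropic | $s/d$ |
| [YF] | $[0,1]^d$ | any | $\tilde s$ |
| Theorem 3.1 | any convex body, $d\le3$ | any | $\tilde s$ |
| Theorem 3.1 | almost every rotated cube | any | $\tilde s$ |
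| Theorem 3.1 | any convex body | any | $\ge s_d/d$ |
| Theorem 3.2 | some rotated cubes | $s_{d-1}\ge1$ | $\le(1+o(1))s_d/d$ |

*Table 3.1. Optimal exponents for $p=q$.*

## 4 Nonparametric regression

We observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and $Y_i=f(X_i)+\varepsilon_i$, where $\varepsilon_i$ is standard Gaussian and independent of $X_i$. The minimax risk is
$$
\mathcal R_n(q,\mu)=\inf_{\hat f}\ \sup_{\|f\|_{\mathcal B^{\mathbf s}_q(\Omega)}\le1}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}.
$$
On $[0,1]^d$, [YF, Theorem 4.1] bounds $\mathcal R_n(\infty,\mu)$ by $n^{-2\tilde s/(2\tilde s+1)}$, up to logarithms, for every $\mu$.

**Theorem 4.1.**

1. *Let $\Omega$ and $\mathbf s$ be as in Theorem 3.2. Suppose that $q=2$ and $\mu$ is uniform on $\Omega$, or that $q=\infty$ and $\mu$ is uniform on the face where $x_d$ is minimal. Then $\mathcal R_n(q,\mu)\gtrsim n^{-2s_d/(2s_d+D_d)}$.*
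2. *Let $\Omega$ and $\mathbf s$ be as in Theorem 3.3, and let $\mu$ be uniform on $\Omega$. Then $\mathcal R_n(\infty,\mu)\gtrsim n^{-2\sigma/(2\sigma+1)}$, where $\sigma$ is given by (3.1) with $p=2$ and $q=\infty$.*

For $\mathbf s=(d-1,\dots,d-1,1)$, $q=\infty$ and uniform design, the risk on the axis-parallel cube is at most $n^{-1/2}$ up to logarithms. On a slightly tilted cube no estimator does better than $n^{-O((\log d)/d)}$.

## 5 Proofs of approximation results

### 5.1 Preliminary constructions of neural networks

We use the composition rules of [YF, Proposition 5.1]. In particular, a sum of $J$ networks can be computed by multiplying either the width or the depth by $O(J)$. A *dyadic grid* is a partition of $[0,1)^d$ into congruent half-open boxes whose sides are powers of $1/2$.

**Lemma 5.1.** *Fix $A\ge1$. There is a constant $C$ such that, for all $W,L\ge2$, networks in $\mathcal{NN}(CW,CL)$ can compute:*

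1. *the indicator of any union of at most $A(WL)^2/\log(WL)$ cells of a dyadic grid with at most $(WL)^A$ cells, except within an arbitrarily small distance $\epsilon$ of the grid hyperplanes;*
2. *the product of two numbers bounded by $(WL)^A$, with error at most $(WL)^{-A}$.*

*Proof.* Let the grid have $N'$ cells, of which $N\ge1$ are selected. For $T_0\in\mathbb N$, [YF, Proposition 5.3] computes the index of the cell containing $x$, away from the hyperplanes, with width $O((N')^{1/T_0})$ and depth $T_0$. By [YF, Lemma 5.6], due to Yang [2025], for any $S_0\in\mathbb N$ the indicator of the selected indices is computed with width
$$
O\big(1+\sqrt{N/T_0}/S_0+(N'/N)^{1/T_0}\big)
$$
and depth $O(S_0T_0)$. Take $T_0=\lceil A\log(WL)/\log W\rceil$ and $S_0=\lceil L/T_0\rceil$. Then $(N')^{1/T_0}\le W$, $S_0T_0\lesssim L$ and $\sqrt{N/T_0}/S_0\le\sqrt{NT_0}/L\lesssim W$. This proves part 1.

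By [YF, Lemma 5.5], products on $[-1,1]^2$ are computed within $W^{-L'}$ with width $O(W)$ and any depth $L'$. Since $W^L\ge WL$, part 2 follows by taking $L'=CL$ and rescaling. ∎

### 5.2 Approximation by piecewise polynomials

Call a box $R$ *$\eta$-fat* if $|R\cap\Omega|\ge\eta|R|$. Let $\mathcal P$ be the space of polynomials of degree less than $k_j$ in $x_j$ for each $j$. The next lemma uses the standard argument with chains of cubes. The example of Dai and Prymak [2020] shows that its integral cannot be replaced by a supremum when $q=\infty$.

**Lemma 5.2.** *Let $R$ be an $\eta$-fat box with sides $r_j$, let $K=R\cap\Omega$, and let $f\in L^q(K)$. There is $P\in\mathcal P$ with*
$$
\|f-P\|_{L^q(K)}\le C\sum_j\int_0^{r_j}\|\Delta_u^{k_j,j}f\|_{q,K}\frac{du}{u},
$$
*where $C$ depends only on $d$, $\eta$ and the $k_j$.*

*Proof.* After scaling each coordinate, $R$ is the unit cube. The convex set $K$ then contains a cube $B$ of side $b=b(d,\eta)>0$. Put $\tau=1-b/4$, and for $x\in K$ let
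$$
B_i(x)=(1-\tau^i)x+\tau^iB\subset K.
$$
The cubes $B_i(x)$ and $B_{i+1}(x)$ share a cube of side $b\tau^i/2$, and both lie within $\ell^\infty$ distance $\tau^i$ of $x$.

Let $P_{i,x}$ be the $L^2(B_i(x))$ projection of $f$ onto $\mathcal P$, which is a near-best approximation in $L^1(B_i(x))$. Let $\epsilon_i(x)$ be the mean of $|f-P_{i,x}|$ over $B_i(x)$. Whitney's inequality with averaged moduli [YF, Lemmas 5.8 and 5.9] states that, on a cube $Q$ of side $r$,
$$
\inf_{P\in\mathcal P}\|f-P\|_{L^1(Q)}\lesssim\sum_j\frac1r\int_0^r\|\Delta_u^{k_j,j}f\|_{1,Q}\,du.
$$
Apply it to $B_i(x)$ and take $L^q$ norms in $x$. By Young's convolution inequality,
$$
\|\epsilon_i\|_{L^q(K)}\lesssim\sum_j\tau^{-i}\int_0^{\tau^i}\|\Delta_u^{k_j,j}f\|_{q,K}\,du.
$$
Equivalence of norms on $\mathcal P$, applied on the shared cube, gives
$$
|P_{i+1,x}(x)-P_{i,x}(x)|\lesssim\epsilon_i(x)+\epsilon_{i+1}(x).
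$$
The polynomial $P=P_{0,x}$ does not depend on $x$, and $P_{i,x}(x)\to f(x)$ at Lebesgue points. Sum over $i$ and use $\sum_{i:\tau^i\ge u}\tau^{-i}\lesssim1/u$. ∎

**Proposition 5.3.** *Let $\alpha,\eta>0$. Suppose that for all small $t$, the body $\Omega$ is covered by $O(t^{-1/\alpha})$ boxes that are $\eta$-fat and whose $j$-th sides lie in $[t^C,Ct^{1/s_j}]$. Then $E_{q,q}(W,L)\lesssim(WL)^{-2\alpha}(\log WL)^{C'}$ for sufficiently large $W,L$.*

*Proof.* We may assume $\Omega\subset[1/4,1/2]^d$ and $\|f\|_{\mathcal B_q^{\mathbf s}(\Omega)}\le1$. Put $\ell=\log(WL)$ and $t=((WL)^2/\ell)^{-\alpha}$.

Replace each box $R$, with sides $r_j$, by the dyadic boxes $Q$ with sides in $(r_j/2,r_j]$ that meet $2R$. The closed box $Q^*=7\overline Q$ contains $R$, so it is $7^{-d}\eta$-fat. We obtain a set of $O((WL)^2/\ell)$ boxes $Q$, from $O(\ell^d)$ dyadic grids, covering a neighborhood of $\Omega$. Each point lies in $O(\ell^d)$ of the $Q^*$. Lemma 5.2 and Minkowski's inequality give $P_Q\in\mathcal P$ with
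$$
\Big(\sum_Q\|f-P_Q\|^q_{L^q(Q^*\cap\Omega)}\Big)^{1/q}\lesssim\ell^d\sum_j\int_0^{Ct^{1/s_j}}u^{s_j-1}du\lesssim\ell^dt,\tag{5.1}
$$
with a maximum on the left if $q=\infty$. The set $Q^*\cap\Omega$ contains a cube of side $\gtrsim t^C$, on which $P_Q$ has bounded $L^q$ norm. So the monomial coefficients of $P_Q$ are bounded by a fixed power of $1/t$. Rounding them to integer multiples of $t$ preserves (5.1).

Let $\chi(z)$ count the boxes $Q$ containing $z$, and let $a(z)$ be the coefficient vector of $\sum_{Q\ni z}P_Q$. By binary expansion, $\chi$ and each entry of $a$ are linear combinations of $O(\ell^{d+1})$ indicators of the kind in Lemma 5.1. The map $\chi\mapsto1/\chi$, on the positive integers up to $O(\ell^d)$, is a sum of $O(\ell^d)$ ReLU units. The average
$$
\frac1{\chi(z)}\sum_{Q\ni z}P_Q(x)
$$
is a fixed polynomial in $(a(z),1/\chi(z),x)$. Hence a network $G(z,x)$ computes it within $t$, for $x\in\Omega$ and all $z\in\bigcup Q$ farther than $\epsilon$ from the grid hyperplanes. We can take $G$ in either $\mathcal{NN}(C\ell^{d+1}W,CL)$ or $\mathcal{NN}(CW,C\ell^{d+1}L)$.

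We remove the exceptional set by taking a median, as in Lu et al. [2021], Siegel [2023] and Nagler [2026]. Let $g(x)$ be the median of $G(x+3i\epsilon\mathbf 1,x)$ over $0\le i\le2d$. For small $\epsilon$, each coordinate makes at most one index $i$ exceptional, so at least $d+1$ indices are not exceptional. Moreover, $x+3i\epsilon\mathbf 1\in Q$ implies $x\in Q^*$. Therefore
$$
|f(x)-g(x)|\le t+\max_{Q^*\ni x}|f(x)-P_Q(x)|,\qquad x\in\Omega,
$$
and $\|f-g\|_{L^q(\Omega)}\lesssim\ell^dt$ by (5.1). To fit a prescribed width and depth, first divide the larger of the two by $C\ell^{d+1}$ and the smaller by $C$. ∎

### 5.3 Proof of Theorem 3.1

Since $E_{p,q}\lesssim E_{q,q}$, it suffices to construct the coverings in Proposition 5.3. Put $\delta_j=t^{1/s_j}$ and $\delta=\delta_d$. Then $\delta_1\ge\dots\ge\delta_d$ and $\prod_j\delta_j^{-1}=t^{-1/\tilde s}$. Below, "fat" means $\eta$-fat with $\eta$ independent of $t$.

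**Case 1.** For $x\in\Omega$ and $0<\rho<1$ we have $(1-\rho)x+\rho\Omega\subset\Omega$. So a cube of side $\delta$ centered at $x$ meets $\Omega$ in a set containing a cube of side $\gtrsim\delta$. We can cover $\Omega$ by $O(\delta^{-d})=O(t^{-d/s_d})$ such fat cubes.

**Case 2.** We may assume $d\ge2$ and $0\in\operatorname{int}\Omega$. Here $\delta_j=\delta$ for $j\ge3$. Let $\Omega'$ be the projection of $\Omega$ onto the last $d-2$ coordinates, and let $I$ range over the closed cubes of a grid of side $\delta$ that meet $\Omega'$. If $d=2$, there is a single trivial $I$. Define $K_I$ by projecting $\Omega\cap(\mathbb R^2\times I)$ onto the first two coordinates and adding $[-\delta,\delta]^2$. Let $y_I\ge\delta$ be its inradius.

If $I$ meets $(1-\rho)\Omega'$, then $y_I\gtrsim\rho$ by convexity. For $\delta\le\rho\le1$, the remaining cubes lie in $(1+C\delta)\Omega'\setminus(1-\rho)\Omega'$, so there are $O(\rho\delta^{2-d})$ of them. Summing over dyadic $\rho$ gives
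$$
\sum_Iy_I^{-1}\lesssim\delta^{2-d}\log(1/\delta).\tag{5.2}
$$

Fix $I$, and write $K_I=\{a(x_2)\le x_1\le b(x_2)\}$ in coordinates centered at an inscribed disc of radius $y_I$. The function $w=b-a$ is concave, with values in $[2\delta,C]$. Supporting lines do not enter the disc, so $b-x_2b'\ge y_I|b'|$ and $x_2a'-a\ge y_I|a'|$ almost everywhere. Hence
$$
y_I(|a'|+|b'|)\le w+C|w'|.
$$
Also $\int|w'|/w\lesssim\log(1/\delta)$ and $\int(|a'|+|b'|)\lesssim1$. With $r=\min(w,\delta_1)\ge\delta$, we get
$$
\int\Big(\frac1{\delta_2}+\frac{|a'|+|b'|}{r}\Big)dx_2\lesssim\frac1{\delta_2}+\frac{\log(1/\delta)}{y_I}.\tag{5.3}
$$

Cut the range of $x_2$ into as few intervals $J$ as possible, each contributing at most $1$ to this integral. Then $|J|\le\delta_2$, and $\log r$ varies by at most $1$ on $J$ because $|r'|\le|a'|+|b'|$. Thus $a$ and $b$ vary by $O(r_0)$ on $J$, where $r_0$ is the value of $r$ at the lower endpoint.

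Choose an $r_0$-net of $O(1/\delta_1)$ points $z$ on the chord at that endpoint. For each $z$, let $R$ be the box centered at $(z,\text{center of }I)$ with sides
$$
Cr_0,\quad C(|J|+\delta),\quad C\delta,\ \dots,\ C\delta.
$$
For large $C$ these boxes cover $\Omega\cap(\mathbb R\times J\times I)$. By (5.2) and (5.3), their total number is at most a constant times
$$
\delta_1^{-1}\delta^{2-d}\big(\delta_2^{-1}+\log^2(1/\delta)\big)\lesssim t^{-1/\tilde s}.
$$

It remains to check that $R$ is fat. The set $K_I$ contains $z$, one of the points $z\pm\frac12r_0e_1$, and a point $z+O(r_0)e_1+|J|e_2$. Each of these, paired with the center of $I$, is within $O(\delta)$ of a point of $\Omega$. For large $C$, the convex set $Y=R\cap\Omega$ contains these three points of $\Omega$ and a cube of side $\gtrsim\delta$. In the norm whose unit ball is $Y-Y$, it follows successively that all $\delta e_j$, then $r_0e_1$, and then $|J|e_2$ have bounded norm. So $|Y-Y|\gtrsim|R|$. The inequality $|Y-Y|\le4^d|Y|$ of Rogers and Shephard [1957] shows that $R$ is fat.

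**Case 3.** For $x\in\Omega$ and $r\in\{\delta,2\delta,4\delta,\dots\}$ with $r\le\delta_1$, let $R_r(x)$ be the box centered at $x$ with sides $\min(r,\delta_j)$. Let $m(x,r)$ count the facet hyperplanes within distance $\sqrt d\,r$ of $x$. For small $t$ no two of these are parallel, so $m(x,r)\le d$. Call $r$ *admissible* for $x$ if $r\le\delta_{m(x,r)}$, where $\delta_0=\delta_1$. The value $r=\delta$ is always admissible.

If $r$ is admissible and $m=m(x,r)$, then the first $m$ sides of $R_r(x)$ equal $r$. Since the minors of $O$ are nonzero, there is a bounded vector $z\in\operatorname{span}(e_1,\dots,e_m)$ whose inner product with each of the $m$ inner unit normals is $1$. For suitably small constants $c_0,c_1$, the box $c_1R_r(x)+c_0rz$ lies in $R_r(x)\cap\Omega$. So $R_r(x)$ is fat.

Let $r(x)$ be the largest admissible value. The points with $r(x)>\delta_1/2$ are covered by $O(t^{-1/\tilde s})$ of their boxes. Group the other points by $r=r(x)$ and $m=m(x,2r)$. Maximality gives $2r>\delta_m$, and hence
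$$
|R_r(x)|\gtrsim r^{m-1}\prod_j\delta_j.
$$
The boxes of one group lie within $O(r)$ of $m$ facet hyperplanes, in a region of volume $O(r^m)$. A maximal subfamily with disjoint $\frac12R_r(x)$ therefore has $O(rt^{-1/\tilde s})$ members, and it covers the group. Summing over $r$ and $m$ finishes the proof. ∎

### 5.4 Approximation lower bounds

#### 5.4.1 Bumps whose pure derivatives vanish on a subspace

In this subsection $n=d-1$, and $V$ is a nonzero proper subspace of $\mathbb R^n$. A *bump* is a function $U\in C^\infty(\mathbb R^n)$ supported in the unit ball, with $U(0)=1$.

Let $\mathcal H_{i,k}$ be the space of homogeneous polynomials of degree $i$ that have degree less than $k$ in each variable. Let $k(0)\le k(1)\le\cdots$ be positive integers. A *chain of type $k(\cdot)$* for $\xi\in\mathbb R^n$ is a sequence $F_i\in\mathcal H_{i,k(i)}$, $0\le i\le m$, with $F_0\ne0$ and
$$
\partial_vF_i=\langle\xi,v\rangle F_{i-1},\qquad v\in V,\ 1\le i\le m.\tag{5.4}
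$$

**Lemma 5.4.** *Suppose that almost every $\xi$ has a chain $F_0,\dots,F_m$ of type $k(\cdot)$. Then there is a bump $U$ such that*
$$
|\partial_j^lU(x)|\lesssim\operatorname{dist}(x,V)^{M-l}
$$
*for all $j$, whenever $1\le M\le m+1$ and $k(M-1)\le l\le M$.*

*Proof.* Only the projection of $\xi$ onto $V$ matters, so take $\xi\in V$. The relations (5.4) form a homogeneous linear system for the coefficients of the $F_i$, with entries polynomial in $\xi$. For almost every $\xi$, appending the equation $F_0=0$ increases the rank. The same is then true over the field of rational functions of $\xi$. Clearing denominators gives a solution $F_i(\xi;x)$ that is polynomial in $\xi$, with $F_0\not\equiv0$.

Take a nonzero $\psi\in C_c^\infty(V)$ and put $G_i(z;x)=F_i(\nabla_z;x)\psi(z)$. Then $G_i(z;\cdot)\in\mathcal H_{i,k(i)}$, and the Fourier transform shows that $G_0\not\equiv0$. By (5.4), $(v\cdot\nabla_x)G_i=(v\cdot\nabla_z)G_{i-1}$ for $v\in V$. Define
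$$
U_0(z+w)=\sum_{i\le m}G_i(z;w),\qquad z\in V,\ w\in V^\perp.
$$
For $v\in V$, up to an error $O(|v+w|^{m+1})$, the value $U_0(z+v+w)$ equals
$$
\sum_{i+a\le m}\frac{(v\cdot\nabla_z)^a}{a!}G_i(z;w)
=\sum_{i+a\le m}\frac{(v\cdot\nabla_x)^a}{a!}G_{i+a}(z;w)
=\sum_{i\le m}G_i(z;v+w).
$$
So $G_i(z;\cdot)$ is the Taylor term of degree $i$ of $U_0$ at $z$. If $l\ge k(M-1)$, then $\partial_j^l$ annihilates these terms for $i<M$. Thus all derivatives of $\partial_j^lU_0$ of order less than $M-l$ vanish on $V$. To obtain $U$, multiply by a cutoff in $w$ equal to $1$ near $0$, translate along $V$, dilate and normalize. ∎

We construct chains in two ways. The first is the usual dimension count for forms with prescribed multiple points; see Emsalem and Iarrobino [1995] for the connection with powers of linear forms.

**Lemma 5.5.** *Let $1\le c<n$. Suppose that $m<k$ or $\binom{m+c}{c}>n\binom{m-k+c}{c}$. For almost every $c\times n$ matrix $A$, with $V=\ker A$, almost every $\xi$ has a chain $F_0,\dots,F_m$ of constant type $k$.*

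*Proof.* Let $B$ be a matrix with rows indexed by $0,\dots,c$ and columns $b_1,\dots,b_n$. By counting equations, there is a nonzero form $G$ of degree $m$ on $\mathbb R^{c+1}$ with $\partial_{b_j}^kG=0$ for every $j$. Call $B$ *good* if such a $G$ exists with $G(e_0)\ne0$. The good matrices form a semialgebraic, hence measurable, set.

For invertible $\Theta$, the form $G\circ\Theta^{-1}$ solves the equations for $\Theta B$, and $G(\Theta^{-1}e_0)\ne0$ for almost every $\Theta$. By Fubini's theorem there is an invertible $\Theta$ such that $\Theta B$ is good for almost every $B$. So almost every $B$ is good.

Let a good $B$ have top row $\xi$ and remaining rows $A$, and put $F_i(x)=(\partial_0^{m-i}G)(Bx)$. Then $\partial_j^kF_i=0$ and $F_0=m!\,G(e_0)\ne0$. Relation (5.4) holds because $Bv=\langle\xi,v\rangle e_0$ for $v\in\ker A$. ∎

A dimension count does not allow us to continue a given chain. For that we use a positivity identity of the kind familiar from Hörmander [1965]. For $\dim V=1$ and $\beta(a)=a(k-a)$, the argument below is the $\mathfrak{sl}_2$ proof of the Lefschetz property [Stanley, 1980; Proctor, 1982].

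**Lemma 5.6.** *Let $\beta:\{0,\dots,k\}\to\mathbb R$ vanish at $0$ and $k$ and be positive elsewhere. Suppose that*
$$
\sum_{j=1}^n\big(\beta(\gamma_j+1)-\beta(\gamma_j)\big)v_j^2>0\tag{5.5}
$$
*for every nonzero $v\in V$ and every monomial $x^\gamma\in\mathcal H_{i-1,k}$. Then every chain $F_0,\dots,F_{i-1}$ with $F_{i-1}\in\mathcal H_{i-1,k}$ can be continued by some $F_i\in\mathcal H_{i,k}$.*

*Proof.* On the polynomials of degree less than $k$ in each variable, define an inner product by making the monomials orthogonal, with
$$
\|x^\gamma\|^2=\prod_j\prod_{a=1}^{\gamma_j}\frac{a^2}{\beta(a)}.
$$
Then $\partial_j^*\partial_jx^\gamma=\beta(\gamma_j)x^\gamma$ and $\partial_j\partial_j^*x^\gamma=\beta(\gamma_j+1)x^\gamma$. Operators belonging to different variables commute.

Let $v^1,\dots,v^\nu$ be a basis of $V$, and write $X_a=\partial_{v^a}$. Choose $F\in\mathcal H_{i,k}$ to minimize $\sum_a\|G_a\|^2$, where
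$$
G_a=\langle\xi,v^a\rangle F_{i-1}-X_aF.
$$
Minimality gives $\sum_aX_a^*G_a=0$, and (5.4) gives $X_aG_b=X_bG_a$. Therefore
$$
0=\sum_{a,b}\langle X_bX_a^*G_a,G_b\rangle
=\sum_{a,b}\|X_bG_a\|^2+\sum_{a,b}\langle[X_b,X_a^*]G_a,G_b\rangle.
$$
Write $\sum_aG_a(x)v^a=\sum_\gamma x^\gamma u_\gamma$ with $u_\gamma\in V$. Since $[X_b,X_a^*]=\sum_jv^a_jv^b_j[\partial_j,\partial_j^*]$, the last sum equals
$$
\sum_\gamma\|x^\gamma\|^2\sum_j\big(\beta(\gamma_j+1)-\beta(\gamma_j)\big)u_{\gamma,j}^2.
$$
By (5.5), every $u_\gamma$ must vanish. Hence every $G_a$ vanishes, and we take $F_i=F$. ∎

**Proposition 5.7.** *For $d\ge6$ there are an integer $T\ge2$ and a subspace $V\subset\mathbb R^{d-1}$ containing no $e_j$, with the following properties. The number $D_d=(1-1/T)\dim V$ satisfies the bounds in Theorem 3.2. For every $l^*\ge2$ there is a bump $U$ with*
$$
|\partial_j^lU(x)|\lesssim\operatorname{dist}(x,V)^{(T-1)l},\qquad j<d,\ 2\le l\le l^*.\tag{5.6}
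$$

*Proof.* Put $k(i)=\max(2,\lfloor i/T\rfloor+1)$. Then $k(Tl-1)=l$ for $l\ge2$, and $i-1\le Tk(i)-2$. By Lemma 5.4 with $M=Tl$, it suffices to find arbitrarily long chains of this type for almost every $\xi$.

*A construction for every $n\ge5$.* Split the coordinates into $\lfloor n/5\rfloor$ blocks of at least five elements. Let $V$ consist of the vectors that are constant on each block, and let $T=2$. Start from $F_0=1$. At step $i$, use Lemma 5.6 with $k=k(i)$ and $\beta(a)=a(k-a)$. The increments are $\beta(\gamma_j+1)-\beta(\gamma_j)=k-1-2\gamma_j$. Their sum over a block is at least
$$
5(k-1)-2(2k-2)>0.
$$
So (5.5) holds, and $D_d=\frac12\lfloor n/5\rfloor$.

*A construction for large $n$.* Put
$$
c=\lceil n^{5/6}\rceil,\qquad\kappa=\lceil38n^{1/6}\rceil,\qquad T=\lfloor n^{1/6}/39\rfloor,
$$
so that $T\kappa\le n^{1/3}$. Let $A$ be a $c\times n$ standard Gaussian matrix. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $t=\sqrt c/4$ and apply a union bound. With probability tending to one, $\|A\|\le3\sqrt n$, and every submatrix of at most $2n^{1/3}$ columns has least singular value at least $\sqrt c/2$.

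Let $V=\ker A$. For $v\in V$ and $|I|\le2n^{1/3}$, the identity $Av_I=-Av_{I^c}$ gives $|v_I|^2\le36(n/c)|v_{I^c}|^2$. Hence
$$
|v_{I^c}|^2>|v|^2/\kappa\qquad(0\ne v\in V,\ |I|\le2n^{1/3}).\tag{5.7}
$$
In particular, $V$ contains no $e_j$.

Lemma 5.5 applies with $k=2$ and $m=T\kappa$, since
$$
\frac{(m+c)(m+c-1)}{m(m-1)}>\frac{c^2}{m^2}\ge n.
$$
So we can fix $A$ of rank $c$ such that (5.7) holds and almost every $\xi$ has a chain $F_0,\dots,F_{T\kappa}$ of constant type $2$.

For $i>T\kappa$, put $k=k(i)>\kappa$, $k_0=\lfloor k/\kappa\rfloor$ and
$$
\beta(a)=\min(a,k_0)-ak_0/k.
$$
If $|\gamma|=i-1$, the set $I=\{j:\gamma_j\ge k_0\}$ has at most $Tk/k_0\le2T\kappa\le2n^{1/3}$ elements. The left side of (5.5) equals $|v_{I^c}|^2-(k_0/k)|v|^2$, which is positive by (5.7). So Lemma 5.6 continues the chain indefinitely. This gives
$$
D_d=(1-1/T)(n-c)=d-O(d^{5/6}).
$$
We use this construction for all sufficiently large $n$, and the first one otherwise. ∎

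#### 5.4.2 Functions that are hard to approximate

A convex polytope in $\mathbb R^{d-1}\times\mathbb R$ *rests on* $V$ if its lowest face, where $x_d$ is minimal, has a translate of $V\times\{0\}$ as its affine hull.

**Proposition 5.8.** *Let $\Omega$ be a $d$-dimensional convex polytope resting on $V$, where $\nu=\dim V\ge1$ and $V$ contains no $e_j$. Suppose that a bump $U$, integers $M_j\ge k_j$ and a number $\theta\in(0,1]$ satisfy*
$$
|\partial_j^{k_j}U(x)|\lesssim\operatorname{dist}(x,V)^{M_j-k_j},\qquad(1-\theta)M_j\ge s_j-s_d\qquad(j<d).
$$
*Then, for $1\le p\le q\le\infty$ and $WL\ge2$,*
$$
E_{p,q}(W,L)\gtrsim\big(W^2L^2\log(WL)\big)^{-\sigma},\qquad\sigma=\frac{s_d+(d-\nu)(1/p-1/q)}{\theta\nu}.\tag{5.8}
$$

*Proof.* Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, with the origin in the relative interior of the lowest face $\Gamma$. The inequality $\operatorname{dist}(x,V)\le Cy$ holds at the vertices, and hence on $\Omega$. Thus $\Omega_h=\Omega\cap\{y\le h\}$ has volume $O(h^{d-\nu})$. Since $e_j\notin V$, every segment in $\Omega_h$ parallel to $e_j$, $j<d$, has length $O(h)$.

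For small $h$ put $\lambda=h^{-\theta}$ and $H=h^{s_d-(d-\nu)/q}$. Choose $N\asymp\lambda^\nu$ points $z_i\in\frac12\Gamma$ at mutual distance at least $3/\lambda$. Fix a smooth $\phi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $a\in\{-1,1\}^N$ define
$$
f_a(x,y)=H\phi(y/h)\sum_{i=1}^Na_iU(\lambda(x-z_i)).\tag{5.9}
$$
The summands have disjoint supports.

*The norms are bounded.* The function $f_a$ and its forward differences vanish at base points in $\Omega\setminus\Omega_h$. Hence $\|f_a\|_{L^q(\Omega)}\lesssim h^{s_d}$ and
$$
\|\Delta_u^{k_d,d}f_a\|_{q,\Omega}\lesssim h^{s_d}\min\big(1,(u/h)^{k_d}\big)\le u^{s_d}.
$$
For $j<d$, only steps $u\lesssim h$ contribute, and the whole segment lies in $\Omega_h$. Therefore
$$
\|\Delta_u^{k_j,j}f_a\|_{q,\Omega}\lesssim h^{s_d}(u\lambda)^{k_j}(\lambda h)^{M_j-k_j}
=(u/h)^{k_j}h^{s_d+(1-\theta)M_j}\lesssim u^{s_j}.
$$
So $\|f_a\|_{\mathcal B_q^{\mathbf s}(\Omega)}\lesssim1$, uniformly in $h$ and $a$.

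*Networks miss many signs.* Let $Z=c_0\lambda^{-1}\Gamma+c_0h\Omega$ for a small constant $c_0$. By convexity, $z_i+Z\subset\Omega$. Since $h\le1/\lambda$, these sets are disjoint and $a_if_a\ge H/2$ on $z_i+Z$. Also $|Z|\gtrsim\lambda^{-\nu}h^{d-\nu}$.

We now average a VC bound over translates, as in Siegel [2023]. By Bartlett et al. [2019], the signs of functions in $\mathcal{NN}(W,L)$ have VC dimension at most $P=\lceil CW^2L^2\log(WL)\rceil$. Choose $h$ so that $100P\le N\lesssim P$, and assign any network $g_a$ to each $a$.

Fix $z\in Z$. By Sauer's lemma, networks produce at most $(eN/P)^P\le e^{0.06N}$ sign vectors on the points $z_i+z$. By Hoeffding's inequality, each sign vector is within Hamming distance $N/4$ of a fraction at most $e^{-N/8}$ of all $a$. So for at least half of all $a$, the network $g_a$ has the wrong sign at $N/4$ or more of these points.

Integrating over $z$, we find an $a$ for which $|f_a-g_a|\ge H/2$ on a set of measure at least $N|Z|/8\gtrsim h^{d-\nu}$. Consequently,
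$$
\|f_a-g_a\|_{L^p(\Omega)}\gtrsim Hh^{(d-\nu)/p}\asymp N^{-\sigma}\asymp P^{-\sigma}.
$$
Since the networks $g_a$ were arbitrary, (5.8) follows. ∎

#### 5.4.3 Proofs of Theorems 3.2 and 3.3

We first place the cube. Given $V$, choose a set $J$ of $\nu$ coordinates onto which $V$ projects bijectively. Let $\Lambda$ multiply the other coordinates by a small positive number. The bump $U\circ\Lambda^{-1}$ satisfies the same derivative estimates for $\Lambda V$, with new constants, and $\Lambda V$ contains no $e_j$ if $V$ contains none.

The space $\Lambda V$ is as close as we wish to $\operatorname{span}(e_j:j\in J)$. So a small rotation of $\mathbb R^{d-1}$ carries these $\nu$ edges of $[0,1]^d$ into $\Lambda V$. A further small rotation of $\mathbb R^d$, fixing $\Lambda V$ pointwise, makes all the other edge directions non-horizontal. The resulting cube rests on $\Lambda V$. It depends on $V$ but not on $U$.

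*Proof of Theorem 3.2.* Take $V,T,U$ from Proposition 5.7, enlarging $l^*$ if necessary so that $l^*\ge k_1$. Since $k_j\ge2$ for $j<d$, Proposition 5.8 applies with $M_j=Tk_j$ and $\theta=1-1/T$. For $p=q$ it gives $\sigma=s_d/D_d$.

For the last assertion, (5.6) gives
$$
\|\partial_j^lf_a\|_{L^p(\Omega)}\lesssim h^{s_d}\lambda^l(\lambda h)^{(T-1)l}=h^{s_d},\qquad j<d,\ 2\le l\le l^*.
$$
If $s_d\ge1$, then also $\|\partial_jf_a\|_{L^p(\Omega)}\lesssim h^{s_d}\lambda\le1$. So a fixed multiple of $f_a$ lies in the stated subclass. ∎

*Proof of Theorem 3.3.* By the minimality of $M$, Lemma 5.5 applies with $m=M-1$. For almost every $A$, the kernel has dimension $d-1-c$ and contains no $e_j$. Lemma 5.4 provides the bump for Proposition 5.8, with $M_j=M$ and $\theta=1-(S-s)/M>0$. This proves (3.1).

For the last assertion, the definition of $M$ gives
$$
\frac1d\le\prod_{i=1}^c\Big(1-\frac{k}{M+i}\Big)\le e^{-kc/(M+c)}.
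$$
Thus $M\ge c(k/\log d-1)$. If $k\ge2\log d$ and $c\ge4\log d$, then $M\ge2k$, so $\theta\ge1/2$ and $\sigma\le2(s+c+1)/(d-1-c)$. ∎

**Remark 5.9.** For each $W,L$, these lower bounds hold on an open set of rotations. If $\|O'-O\|\le\epsilon$, a slightly shrunken translate of $O'[0,1]^d$ lies in $O[0,1]^d$ and omits measure $O(\epsilon)$. The proof of Proposition 5.8 survives restriction to this copy when $\epsilon$ is a small multiple of $h^{d-\nu}$. So whenever our lower bounds beat the exponent $\tilde s$, the constant in case 3 of Theorem 3.1 cannot be uniform in the rotation.

## 6 Proofs of learning rates

*Proof of Theorem 4.1.* Multiply the functions (5.9) by a fixed constant so that they lie in the unit ball, and write them as $\sum_ia_i\varphi_i$. The $\varphi_i$ have disjoint supports.

Within $\Omega$, the support of $\varphi_i$ has volume $O(\lambda^{-\nu}h^{d-\nu})$. Moreover, $|\varphi_i|\lesssim H$ everywhere and $|\varphi_i|\gtrsim H$ on $z_i+Z$. For $\mu$ uniform on $\Omega$, this gives
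$$
\|\varphi_i\|^2_{L^2(\mu)}\asymp N^{-2\sigma-1},\tag{6.1}
$$
with $\sigma$ from (5.8) for $p=2$. For $\mu$ uniform on $\Gamma$ and $q=\infty$, we have $\|\varphi_i\|^2_{L^2(\mu)}\asymp h^{2s_d}/N$. So (6.1) holds with $\sigma=s_d/(\theta\nu)$.

If two sign vectors differ only in coordinate $i$, the Kullback–Leibler divergence between the laws of the samples is $2n\|\varphi_i\|^2_{L^2(\mu)}$. Choose $h$ so that $N\asymp n^{1/(2\sigma+1)}$ and all these divergences are at most $1$. By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator of $a$ makes $\gtrsim N$ errors in expectation for some $a$.

Given $\hat f$, estimate $a_i$ by the sign for which $\pm\varphi_i$ is closer to $\hat f$ in $L^2(\mu)$ on the support of $\varphi_i$. Each error contributes at least $\|\varphi_i\|^2_{L^2(\mu)}$ to the loss. Hence
$$
\mathcal R_n(q,\mu)\gtrsim N^{-2\sigma}\asymp n^{-2\sigma/(2\sigma+1)}.
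$$
The parameters of Section 5.4.3 give $\sigma=s_d/D_d$ in both cases of part 1, and the value (3.1) in part 2. ∎
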